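# An LMI Characterization of Incremental Dissipativity for Contracting Discrete-Time Systems on Bounded Sets using Approximate Models with Two Extra States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental dissipativity of a discrete-time nonlinear system is commonly certified by a linear matrix inequality (LMI) on its Jacobians, with a constant or state-dependent storage matrix. Both tests are only sufficient. In this paper, the constant-matrix test is turned into a characterization. We consider (Q,S,R) supply functions with $R\preceq0$ and incrementally exponentially stable systems with $n$ states, bounded convex state and input sets, and uniformly continuous Jacobians. Such a system is incrementally dissipative if and only if its output can be approximated, uniformly over time and inputs, by models with $n+2$ states that satisfy the LMI with the identity as storage matrix and arbitrarily small slack in $Q$. The state sets of the models need not be convex. With a state-dependent matrix $n+1$ states suffice, and for every $n\ge2$ an example shows that $n$ states do not. If the Jacobians are Lipschitz, one model and finitely many LMIs certify every performance level that holds with a margin.

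## 1. Introduction

Dissipativity (Willems (1972)) expresses stability and performance of a dynamical system through one energy inequality. For *Linear Time-Invariant* (LTI) systems, it reduces to a *Linear Matrix Inequality* (LMI), and under standard assumptions nothing is lost in this reduction. For nonlinear systems, tracking and disturbance rejection require the incremental form of the inequality, which compares arbitrary pairs of trajectories. It is usually verified through the linearizations of the system (Forni and Sepulchre (2013); Verhoek et al. (2023)).

For *Discrete-Time* (DT) systems on convex sets, Koelewijn and Tóth (2021) proved that an LMI on the Jacobians with a constant matrix $P\succ0$ implies incremental (Q,S,R)-dissipativity. This LMI can be checked with *Linear Parameter-Varying* (LPV) methods, and constant matrices also underlie certified recurrent models (Revay et al. (2021)). Koelewijn et al. (2024) reduced the conservatism by letting $P$ depend on the state, but their condition is also only sufficient.

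The converse results closest to this question are of a different kind. Kawano and Besselink (2024) relate incremental and differential passivity in continuous time, without restricting the storage to a quadratic form. Yi and Manchester (2021) relate contraction to linear dynamics in lifted coordinates, which concerns stability rather than performance. For switched linear systems, Lee and Dullerud (2006) obtain exact gain conditions from matrices indexed by increasingly long switching histories.

The main contribution of this paper is a converse for the constant-matrix LMI. For $R\preceq0$, a contracting system on bounded convex sets with uniformly continuous Jacobians is incrementally dissipative exactly when it has arbitrarily accurate models, on possibly non-convex state sets, that satisfy this LMI with $P=I$ and arbitrarily small slack. The models need only **two extra states**, whatever the order, the number of inputs, the contraction rate and the accuracy. For the state-dependent LMI, one extra state is sufficient and in general necessary.

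The proof uses several existing ideas:

- history-dependent storage matrices, as in Lee and Dullerud (2006);
- storing symbols in the digits of a scalar, as in Siegelmann and Sontag (1995);
- the embedding theorem of Nash (1954) and Kuiper (1955).

The step that joins them is a small perturbation of the dynamics which allows a differentiable system to record symbols with arbitrarily little loss of performance. Its construction is inspired by Whitney (1935), by convex integration (Gromov (1986)) and by the Lipschitz perturbations of Bate (2020).

Section 2 formulates the problem, and Section 3 proves the characterization and applies it to gain and passivity. Section 4 reduces the certificate to finitely many LMIs. Section 5 shows by an example that an extra state is needed, and Section 6 concludes. Two geometric lemmas are proved in the appendices.

### 1.1 Notation

The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_2$ is the $\ell_2$-norm of a sequence. For a symmetric matrix $M$, we write $M[\xi]=\xi^\top M\xi$. The Jacobian of a map $f$ is $Df$, and $e_i$ is the $i$-th unit vector. For two trajectories, $\Delta z=z-\tilde z$, and similarly for other signals. A subscript $+$ marks the value at the next instant. The letter $C$ denotes constants that may change between occurrences and never depend on the time horizon.

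## 2. Problem Statement

We study DT systems
$$x(k+1)=f(x(k),w(k)),\qquad z(k)=h(x(k),w(k)),\tag{1}$$
where $\mathcal X\subseteq\mathbb R^n$ is open and connected, $\mathcal W\subseteq\mathbb R^{n_w}$ is open and convex, $\Omega=\mathcal X\times\mathcal W$, and $f:\Omega\to\mathcal X$ and $h:\Omega\to\mathbb R^{n_z}$ are continuously differentiable. The number $n$ is the *order* of the system. Throughout, the supply function is
$$s(a,b)=a^\top Qa+2a^\top Sb+b^\top Rb,\qquad R\preceq0,\tag{2}$$
with $Q$ and $R$ symmetric.

**Definition 1 (Incremental dissipativity, Koelewijn and Tóth (2021)).** System (1) is *incrementally (Q,S,R)-dissipative* if there is a function $V:\mathcal X\times\mathcal X\to[0,\infty)$ with $V(x,x)=0$ such that all pairs of trajectories satisfy
$$V(x_+,\tilde x_+)-V(x,\tilde x)\le s(\Delta w,\Delta z).\tag{3}$$

Write $y=(x,w)$, $\zeta=(\delta x,\delta w)$ and $J=Df$. The *differential form* of (1) is
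$$\delta x_+=J(y)\zeta,\qquad\delta z=Dh(y)\zeta.\tag{4}$$
Define the symmetric matrix $\Pi(y)$ by $\Pi(y)[\zeta]=s(\delta w,Dh(y)\zeta)$. For a continuous, positive definite matrix function $P$, consider the condition
$$J(y)^\top P(f(y))J(y)-\begin{bmatrix}P(x)&0\\0&0\end{bmatrix}-\Pi(y)\preceq0\qquad\text{for all }y\in\Omega.\tag{5}$$
For constant $P$, this is the LMI of Koelewijn and Tóth (2021). We say that (5) holds *with a margin* if its left side is bounded above by $-\lambda I$ for one $\lambda>0$.

Our aim is to determine in which sense (5) is necessary. We do so for the following class of systems.

**Assumption 2.** The sets $\mathcal X$ and $\mathcal W$ are bounded, convex and contain the origin. The Jacobians $Df$ and $Dh$ are uniformly continuous. The system is *contracting*: there are $c_0\ge1$ and $\alpha\in(0,1)$ such that $\|\Delta x(k)\|\le c_0\alpha^k\|\Delta x(0)\|$ for any two trajectories with the same input.

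Under this assumption, $f$ and $h$ are bounded and Lipschitz. Differentiating the contraction estimate shows that (4) is exponentially stable, uniformly over trajectories. Moreover, if a sequence $x'$ in $\mathcal X$ has $x'(0)=x(0)$, a telescoping sum gives
$$\sup_k\|x'(k)-x(k)\|\le\frac{c_0}{1-\alpha}\sup_k\|x'(k+1)-f(x'(k),w(k))\|.\tag{6}$$

**Definition 3 ($\eta$-model).** An *$\eta$-model* of (1) is a system $(\hat f,\hat h)$ of the form (1), with input set $\mathcal W$ and an open connected state set $\hat{\mathcal X}$, together with a map $\iota:\mathcal X\to\hat{\mathcal X}$. For every $x(0)\in\mathcal X$ and every input, the output $\hat z$ of the model started at $\iota(x(0))$ must satisfy $\sup_k\|\hat z(k)-z(k)\|\le\eta$.

## 3. Characterization of Incremental Dissipativity and Performance

### 3.1 Incremental Dissipativity

We first record that sufficiency of (5) does not need a convex state set. The argument is the path-energy argument of Verhoek et al. (2023) and Koelewijn et al. (2024).

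**Lemma 4 (Sufficiency on connected sets).** If (5) holds, then (1) is incrementally (Q,S,R)-dissipative with
$$V(x,\tilde x)=\inf\int_0^1P(p(t))[\dot p(t)]\,dt,$$
where the infimum is over piecewise $C^1$ paths $p$ in $\mathcal X$ from $\tilde x$ to $x$.

*Proof.* For such a path, put $\bar w(t)=\tilde w+t\Delta w$, $p_+=f(p,\bar w)$ and $\bar z=h(p,\bar w)$. Then $p_+$ joins $\tilde x_+$ to $x_+$ in $\mathcal X$. Apply (5) at $(p,\bar w)$ to the vector $(\dot p,\Delta w)$ and integrate. The energy of $p_+$ exceeds that of $p$ by at most $\int_0^1s(\Delta w,\dot{\bar z})\,dt$. Since $s$ is concave in its second argument, this integral is at most $s(\Delta w,\Delta z)$. Taking the infimum over $p$ gives (3). ∎

For convex $\mathcal X$ and constant $P$, the storage is $P[x-\tilde x]$, and the theorem of Koelewijn and Tóth (2021) is recovered.

**Lemma 5 (Input-output form).** Let Assumption 2 hold.

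(a) System (1) is incrementally (Q,S,R)-dissipative if and only if
$$\sum_{k<K}s(\Delta w(k),\Delta z(k))\ge0\tag{7}$$
for all $K$ and all pairs of trajectories with equal initial states.

(b) In that case, let $\eta>0$ and $\Pi_\eta=\Pi+\operatorname{diag}(0,\eta I)$. There are $\varepsilon,c>0$ such that, for all $K$ and all solutions of (1) and (4),
$$\sum_{k<K}\big(\varepsilon\|\zeta(k)\|^2-\Pi_\eta(y(k))[\zeta(k)]\big)\le c\|\delta x(0)\|^2.\tag{8}$$

*Proof.* (a) Summing (3) gives (7). Conversely, assume (7) and take any two trajectories. Replacing $x(0)$ by $\tilde x(0)$, with $w$ unchanged, alters $z$ by a sequence of $\ell_1$-norm at most $C\|\Delta x(0)\|$. All increments are bounded and $s$ is Lipschitz on bounded sets, so $\sum_{k<K}s\ge-C\|\Delta x(0)\|$.

Let $V$ be the supremum of $-\sum_{k<K}s$ over $K\ge0$ and both inputs. It is finite and nonnegative, and it vanishes on the diagonal. Prepending one step to a pair of trajectories shows that it satisfies (3).

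(b) Split $\delta z=\delta z^0+\delta z^1$ into the forced and the free response. Linearizing (7) gives $\sum s(\delta w,\delta z^0)\ge0$. Exponential stability gives
$$\|\delta z^0\|_2\le C\|\delta w\|_2,\quad\|\delta z^1\|_2\le C\|\delta x(0)\|,\quad\|\zeta\|_2^2\le C(\|\delta w\|_2^2+\|\delta x(0)\|^2).$$
Hence $\sum\Pi_\eta[\zeta]\ge\eta\|\delta w\|_2^2-C\|\delta x(0)\|(\|\delta w\|_2+\|\delta x(0)\|)$. Young's inequality yields (8). ∎

We can now state the main result.

**Theorem 6 (Characterization of incremental (Q,S,R)-dissipativity).** Let system (1) have order $n$ and satisfy Assumption 2, and let $R\preceq0$. The following are equivalent.

1. The system is incrementally (Q,S,R)-dissipative.
2. For every $\eta>0$, it has an $\eta$-model of order $n+1$ that satisfies (5) for $(Q+\eta I,S,R)$ with a smooth matrix function $P$.
3. For every $\eta>0$, it has an $\eta$-model of order $n+2$ that satisfies (5) for $(Q+\eta I,S,R)$ with $P=I$.

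The models can be chosen to have bounded Jacobians and to satisfy (5) with a margin.

The idea is to let one scalar state record which small cells of $\Omega$ the trajectory has visited, and to compute a storage matrix from this record. A continuous recorder necessarily writes meaningless values between the cells. We therefore perturb $f$ so that $\delta x_+$ is almost zero there, which makes the storage insensitive to what was written.

*Proof.* Suppose that statement 2 or 3 holds. By Lemma 4, each model satisfies (7) with $Q+\eta I$ in place of $Q$. Fix $K$, an initial state and two inputs, and let $\eta\to0$. This gives (7) for (1), and Lemma 5(a) gives statement 1.

Now assume statement 1 and fix $\eta>0$. Take $\varepsilon$ and $c$ from Lemma 5(b), and let $L\ge1$ bound $\|J\|$.

*Step 1: A Riccati map.* Let $v(x,\xi)$ be the supremum of the left side of (8) over $K\ge0$, $w$ and $\delta w$, with $x(0)=x$ and $\delta x(0)=\xi$. Then $0\le v(x,\xi)\le c\|\xi\|^2$, and prepending one step gives
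$$v(f(y),J(y)\zeta)\le v(x,\delta x)+\Pi_\eta(y)[\zeta]-\varepsilon\|\zeta\|^2.$$
As $R\preceq0$, the function $v(x,\cdot)$ is a supremum of convex functions. It is also even and homogeneous of degree two, so its square root is a seminorm. With $e=\xi-J(y)\zeta$, it follows that
$$v(f(y),\xi)\le v(f(y),J(y)\zeta)+2cL\|\zeta\|\|e\|+c\|e\|^2.$$
Set $\kappa=2c+16c^2L^2/\varepsilon$. Young's inequality gives
$$v(f(y),\xi)\le v(x,\delta x)+\Pi_\eta(y)[\zeta]-\tfrac{7\varepsilon}8\|\zeta\|^2+\tfrac\kappa2\|\xi-J(y)\zeta\|^2.\tag{9}$$

Call a symmetric matrix $M$ *admissible at* $x'\in\mathcal X$ if $v(x',\xi)\le M[\xi]\le\kappa\|\xi\|^2$ for all $\xi$. These matrices form a convex set containing $\kappa I$. Choose $\bar r>0$ such that
$$\|\Pi_\eta(y)-\Pi_\eta(y')\|+\kappa\|J(y)-J(y')\|^2\le\varepsilon/8\quad\text{whenever }\|y-y'\|\le\bar r.$$

Let $y=(x,w)$, and let $M$ be admissible at some $x'$ with $\|x-x'\|\le\bar r$. Define
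$$\mathcal R_y(M)[\xi]=\min_\zeta\Big\{M[\delta x]+\Pi_\eta(y)[\zeta]-\tfrac\varepsilon2\|\zeta\|^2+\kappa\|\xi-J(y)\zeta\|^2\Big\}.$$
By (9) at $(x',w)$ and the choice of $\bar r$, the expression in braces is at least $v(f(x',w),\xi)+\frac\varepsilon4\|\zeta\|^2$. Its quadratic part in $\zeta$ is therefore positive definite, so $\mathcal R_y(M)$ is well defined and smooth in $M$. The same lower bound and the choice $\zeta=0$ show that $\mathcal R_y(M)$ is admissible at $f(x',w)$. In addition,
$$0\le\mathcal R_y(M)[J(y)\zeta]\le M[\delta x]+\Pi_\eta(y)[\zeta]-\tfrac\varepsilon2\|\zeta\|^2.\tag{10}$$

*Step 2: The model.* Fix an integer $N\ge32\kappa L^2/\varepsilon$. Choose $r>0$ so small that the recursion $r_0=0$, $r_{j+1}=Lr_j+r$ gives $r_N\le\bar r$. Fix two smooth functions with values in $[0,1]$:

- $\chi$ on $\mathbb R^n$, equal to one for $\|x\|\le r/2$ and zero for $\|x\|\ge r$;
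- $\beta$ on $\mathbb R$, equal to one on $[-1,1]$ and zero outside $(-2,2)$.

Only now choose a small $\tau\in(0,1)$. Below, $o(1)$ denotes quantities that tend to zero with $\tau$, uniformly in all variables.

Lemma 13 in Appendix A provides a smooth map $\psi:\Omega\to\Omega$ and finitely many cells $K_i\subset\Omega$, of diameter at most $\tau$ and at positive mutual distances, such that
$$\|\psi(y)-y\|\le\tau,\qquad\min_{t\in[0,1]}\|D\psi(y)-tI\|\le\tau,\tag{11}$$
and such that $\|D\psi(y)\|\le\tau$ outside the cells.

Pick points $y_i=(x_i,w_i)\in K_i$, and smooth functions $b_i$ with values in $[0,1]$, disjoint compact supports and $b_i=1$ on $K_i$. Pick distinct numbers $a_i\in(-\frac12,\frac12)$, and $\rho\in(0,\frac12)$ with $|a_i-a_l|>4\rho$ for $i\ne l$. On $\mathcal X\times(-1,1)$, define the model
$$x_+=f(\psi(x,w)),\qquad\theta_+=\sum_ib_i(x,w)(a_i+\rho\theta),\qquad\hat z=h(x,w),\tag{12}$$
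with $\iota(x)=(x,0)$. It maps its state set into itself and has bounded Jacobians. Since $\|f\circ\psi-f\|\le L\tau$, estimate (6) shows that it is an $\eta$-model for small $\tau$.

*Step 3: Decoding the scalar state.* For $(x,\theta)\in\mathbb R^{n+1}$, put $\theta_i=(\theta-a_i)/\rho$. Define $M_0=\kappa I$ and, for $j<N$,
$$M_{j+1}(x,\theta)=\kappa I+\sum_i\chi(x-f(y_i))\,\beta(\theta_i)\,\big(\mathcal R_{y_i}(M_j(x_i,\theta_i))-\kappa I\big).$$
At most one term of the sum is nonzero.

We claim that, for $x\in\mathcal X$, the matrix $M_j(x,\theta)$ is admissible at some point within distance $r_j$ of $x$. This is clear for $j=0$. Suppose it holds for $j$, and let $M_j(x_i,\theta_i)$ be admissible at $x'$ with $\|x'-x_i\|\le r_j$. By Step 1, its Riccati image is defined and is admissible at $f(x',w_i)$. If $\chi(x-f(y_i))\ne0$, this point is within $Lr_j+r=r_{j+1}$ of $x$. Convex combination with $\kappa I$ preserves admissibility, which proves the claim.

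Consequently, each $M_j$ is smooth on $\mathbb R^{n+1}$ and satisfies $0\preceq M_j\preceq\kappa I$. It is Lipschitz in $x$ with constant $\kappa\sup\|D\chi\|$, which does not depend on $\tau$.

We next show that, for $j<N$, the differential form of (12) satisfies
$$M_{j+1}(x_+,\theta_+)[\delta x_+]\le M_j(x,\theta)[\delta x]+\Pi_\eta(y)[\zeta]-\big(\tfrac\varepsilon2-o(1)\big)\|\zeta\|^2,\tag{13}$$
where $\delta x_+=J(\psi(y))D\psi(y)\zeta$. There are two cases.

If $y$ lies in no cell, the left side is at most $\kappa L^2\tau^2\|\zeta\|^2$. Then (13) follows from the nonnegativity in (10), applied to $M_j(x,\theta)$.

If $y\in K_i$, then $\theta_+=a_i+\rho\theta$, and $\|x_+-f(y_i)\|\le2L\tau\le r/2$ for small $\tau$. Hence
$$M_{j+1}(x_+,\theta_+)=\mathcal R_{y_i}(M_j(x_i,\theta)).$$
By (11) and uniform continuity of $J$, there is a $t\in[0,1]$ with $\|\delta x_+-tJ(y_i)\zeta\|\le o(1)\|\zeta\|$. Using $t^2\le1$ and (10) at $y_i$, the left side of (13) is at most
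$$M_j(x_i,\theta)[\delta x]+\Pi_\eta(y_i)[\zeta]-\big(\tfrac\varepsilon2-o(1)\big)\|\zeta\|^2.$$
Replacing $x_i$ and $y_i$ by $x$ and $y$ costs $o(1)\|\zeta\|^2$. This proves (13). We now fix $\tau$ so small that, in addition, the $o(1)$ term in (13) is at most $\varepsilon/8$.

*Step 4: The storage matrix.* Let $M=\frac1N\sum_{j=0}^{N-1}M_j$, so that $\frac\kappa NI\preceq M\preceq\kappa I$. We have
$$M\preceq\frac1N\sum_{j=0}^{N-1}M_{j+1}+\frac\kappa NI,\qquad\|\delta x_+\|\le2L\|\zeta\|.$$
Averaging (13) over $j$ and using the choice of $N$ therefore gives
$$M(x_+,\theta_+)[\delta x_+]\le M(x,\theta)[\delta x]+\Pi_\eta(y)[\zeta]-\tfrac\varepsilon4\|\zeta\|^2.$$
Let $C_b\ge1$ bound all $\|Db_i\|$. Then $|\delta\theta_+|\le\rho|\delta\theta|+C_b\|\zeta\|$, and so
$$\delta\theta_+^2\le\tfrac12\delta\theta^2+2C_b^2\|\zeta\|^2.$$
Multiply this inequality by $\omega=\varepsilon/(16C_b^2)$ and add it to the preceding one. The result is (5) for the model (12), with a margin and with $P=\operatorname{diag}(M,\omega)$. This proves statement 2.

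Finally, Lemma 14 in Appendix B converts (12) into a system of order $n+2$ that has the same outputs and satisfies (5) with $P=I$ and a margin. This proves statement 3. ∎

**Remark 7.** The state set in statement 3 is a thin, folded slab, which is in general not convex. The storage function given by Lemma 4 is the squared distance measured along paths inside this slab. The theorem makes no assertion for $\eta=0$.

### 3.2 Nonlinear Performance

For the two standard performance notions, the slack in $Q$ can be removed. We say that the *incremental $\ell_2$-gain* is at most $\gamma$ if (7) holds for $(\gamma^2I,0,-I)$. *Incremental passivity* means incremental $(0,I,0)$-dissipativity.

**Corollary 8 (Incremental $\ell_2$-gain).** Let Assumption 2 hold and let $\gamma>0$. The incremental $\ell_2$-gain is at most $\gamma$ if and only if, for every $\eta>0$, some $\eta$-model of order $n+2$ satisfies (5) for $(\gamma^2I,0,-I)$ with $P=I$.

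*Proof.* Sufficiency follows from Theorem 6 and Lemma 5(a). For necessity, take the $\eta'$-model of statement 3 and multiply its state and output by $\gamma/\sqrt{\gamma^2+\eta'}$. This removes the slack. Outputs are bounded, so the output error still tends to zero with $\eta'$. ∎

**Corollary 9 (Incremental passivity).** Let Assumption 2 hold and let $n_z=n_w$. The system is incrementally passive if and only if, for every $\eta>0$, some $\eta$-model of order $n+2$ satisfies (5) for $(0,I,0)$ with $P=I$.

*Proof.* Sufficiency follows from Theorem 6. For necessity, add $\eta'w/2$ to the output of the $\eta'$-model. This absorbs the slack, and the added error tends to zero because $\mathcal W$ is bounded. ∎

## 4. Certification with Finitely Many LMIs

Theorem 6 involves a sequence of models. For Lipschitz Jacobians, a single model already gives a guarantee for the original system.

**Theorem 10 (One model suffices).** Let Assumption 2 hold, let $Df$ and $Dh$ be Lipschitz, and let $R\preceq0$. There is a constant $C_0$, depending only on the system, $S$ and $R$, with the following property. If an $\eta$-model of any order, with $0<\eta\le1$, satisfies (5) for $(Q,S,R)$, then (1) is incrementally $(Q+C_0\eta^{1/3}I,S,R)$-dissipative.

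*Proof.* Fix an initial state, an input $w$ and a horizon $K$. Let $\mathcal D$ be the Jacobian of the map from the input sequence to the output sequence. It is block lower triangular with $\|\mathcal D_{kl}\|\le C\alpha^{k-l}$, so $\|\mathcal D\|\le C$.

Suppose the input changes by at most $e$ at each instant. By (6), the coefficients of (4) change by at most $Ce$. The resulting difference in $\delta x$ obeys an exponentially stable recursion with forcing at most $Ce\|\zeta(k)\|$. Thus $\mathcal D$ changes by at most $Ce$ in norm.

Put $t=\eta^{1/3}$ and $K_0=\lceil t^{-2}\rceil$, and first let $K\le K_0$. Let $\|\delta w\|_2=1$, and let $\mathcal W$ contain the closed ball of radius $\varrho$ about the origin. The inputs $(1-t)w$ and $(1-t)w+t\varrho\,\delta w$ take values in $\mathcal W$. The corresponding outputs of the model differ by $t\varrho(\mathcal D\delta w+e')$, where
$$\|e'\|_2\le C\big(t+\eta\sqrt K/t\big)\le Ct.$$
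The model satisfies (7) by Lemma 4. By homogeneity, for every $\delta w$,
$$\sum_{k<K}s\big(\delta w(k),(\mathcal D\delta w)(k)\big)\ge-Ct\|\delta w\|_2^2.\tag{14}$$

For a longer horizon, cut the time axis every $K_0$ steps at a uniformly random offset. Let $\mathcal D'$ result from deleting the blocks of $\mathcal D$ that couple different intervals. Block $(k,l)$ is deleted with probability at most $(k-l)/K_0$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|(\mathcal D-\mathcal D')\delta w\|_2^2\le\frac C{K_0}\sum_{k\ge l}(k-l)\alpha^{k-l}\|\delta w(l)\|^2\le Ct^2\|\delta w\|_2^2.$$
Choose an offset for which this bound holds. On each interval, $\mathcal D'$ is a Jacobian of the kind already treated. Hence (14) holds for all $K$, with a larger constant.

Integrate (14) along the segment between two inputs and use concavity as in Lemma 4. This gives (7) with $Q+C_0tI$ in place of $Q$, and Lemma 5(a) completes the proof. ∎

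It follows that the polytopic LPV test with a constant matrix, applied to a suitable model, certifies every performance level that holds with a margin.

**Corollary 11 (Polytopic LPV certificate).** Under the assumptions of Theorem 10, the following are equivalent.

(a) The system is incrementally $(Q-\epsilon I,S,R)$-dissipative for some $\epsilon>0$.

(b) There are $\eta\in(0,1]$, a matrix $Q'\prec Q-C_0\eta^{1/3}I$, an $\eta$-model of order $n+2$, and a polytope containing all its Jacobians $(D\hat f,D\hat h)$, such that the inequality in (5) holds at every vertex for $(Q',S,R)$ and $P=I$.

*Proof.* For $P=I$ and $R\preceq0$, the left side of (5) is matrix convex in the Jacobians. So (b) gives (5) for the model, and Theorem 10 gives (a).

Conversely, choose $\eta\in(0,1]$ with $\eta+C_0\eta^{1/3}<\epsilon$, and put $Q'=Q-\epsilon I+\eta I$. Take the model from statement 3 of Theorem 6. The closure of its set of Jacobians is a compact subset of the open convex set on which the inequality is strict. Cover it by finitely many closed cubes inside that set and take their convex hull. ∎

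## 5. Example

In this section we show that the order $n+1$ in Theorem 6 cannot be lowered. Let $n\ge2$. Let $B(a)$ be the $n\times n$ identity matrix with its second row replaced by $(\sin a,\cos a,0,\dots,0)$. Its rows are unit vectors, and the first two have inner product $\sin a$.

For $r>0$ and inputs $w=(p,u,q)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$, consider
$$x_+=B(rp)u,\qquad z=r\,q^\top x,\tag{15}$$
on the sets given by $\|x\|<3$, $|rp|<1$, $\|u\|<2$ and $\sum_i|rq_i|<1+r$. Since $\|B(a)\|\le\sqrt2$, the state set is invariant, and Assumption 2 holds. Furthermore,
$$\max_i|\Delta x_{+,i}|\le\|\Delta u\|+2r|\Delta p|,\qquad|\Delta z|\le(1+r)\max_i|\Delta x_i|+3r\|\Delta q\|.$$
The incremental $\ell_2$-gain is thus at most $\gamma_r=(1+r)(1+2r)+3r$. By Corollary 8, there are arbitrarily accurate models of order $n+2$ that satisfy (5) at this gain with $P=I$.

**Theorem 12 (An extra state is necessary).** For every $n\ge2$ and all sufficiently small $r$, no $r$-model of (15) of order at most $n$ satisfies (5) for $((\gamma_r^2+r)I,0,-I)$, even with a continuous state-dependent $P$.

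*Proof.* Suppose that such models exist along a sequence $r\to0$, and put $\gamma^2=\gamma_r^2+r$, so that $\gamma\to1$. After adding states with zero dynamics, we may assume that their order is $n$.

Let $U$ be the open unit ball. For $a\in[0,\frac12]$ and $u\in\overline U$, define
$$F_a(u)=\hat f\big(\iota(0),(a/r,u,0)\big),\qquad H_i(\hat x)=\hat h\big(\hat x,(0,0,e_i/r)\big),$$
and let $H=(H_1,\dots,H_n)$. Comparing outputs at time one shows that each component of $H(F_a(u))-B(a)u$ has modulus at most $r$.

Condition (5) implies $DF_a^\top P(F_a)DF_a\preceq\gamma^2I$ and $DH_i^\top DH_i\preceq P$. With $Z=DH\,P^{-1}DH^\top$ and $E_a=D(H\circ F_a)$, these give
$$Z_{ii}\le1,\qquad E_aE_a^\top\preceq\gamma^2Z\circ F_a.\tag{16}$$
In particular, the rows of $E_a$ have norm at most $\gamma$. By the divergence theorem, their averages over $U$ converge to the rows of $B(a)$, which are unit vectors. Expanding the squared differences shows that $E_a\to B(a)$ in $L^2(U)$.

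By (16), the matrix $Z\circ F_a-\gamma^{-2}E_aE_a^\top$ is positive semidefinite, and its trace tends to zero in $L^1(U)$. Hence $Z_{12}\circ F_a\to\sin a$ in $L^1(U)$.

Take a continuous function $\varphi$ with integral one, supported in the ball of radius $\frac12$. Note that $\|B(a)u\|\ge\sqrt{1-\sin a}>0.7$ for $u\in\partial U$. All factors below are uniformly bounded, so
$$I(a):=\int_U\varphi(H(F_a))\,Z_{12}(F_a)\det E_a\,du\longrightarrow\sin a.\tag{17}$$

On the other hand, $F_a$ maps between spaces of equal dimension. The change of variables formula with Brouwer degree (Fonseca and Gangbo (1995)) gives
$$I(a)=\int_{\hat{\mathcal X}}\varphi(H(\hat x))\,Z_{12}(\hat x)\det DH(\hat x)\,\deg(F_a,U,\hat x)\,d\hat x.$$
For small $r$, the function $\varphi\circ H$ vanishes on $F_a(\partial U)$ for every $a\in[0,\frac12]$. Wherever it does not vanish, homotopy invariance makes the degree independent of $a$. Thus $I(0)=I(\frac12)$, which contradicts (17). ∎

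A system is a model of itself. For small $r$, the tests of Koelewijn and Tóth (2021) and Koelewijn et al. (2024) therefore cannot certify the valid bound $\gamma_r$ for (15), in any coordinates. They also fail for every sufficiently accurate model of the same order.

## 6. Conclusion

For $R\preceq0$ and contracting DT systems on bounded convex sets with uniformly continuous Jacobians, incremental (Q,S,R)-dissipativity has been shown to be equivalent to approximability by models with two extra states that satisfy the constant-matrix LMI with arbitrarily small slack. For state-dependent matrices and $n\ge2$, the worst-case number of extra states is exactly one. For constant matrices it is one or two, and we have not determined which.

The converse is an existence result. The perturbation and the embedding have fine-scale structure, and no efficient procedure for finding the models is claimed. Finding tractable parameterizations of the models and treating unbounded sets are topics for further research.

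## Appendix A. A Perturbation of the Identity

**Lemma 13.** Let $\Omega\subset\mathbb R^d$ be bounded, open and convex with $0\in\Omega$, and let $\tau>0$. There are a smooth map $\psi:\Omega\to\Omega$ satisfying (11) and finitely many subsets of $\Omega$, of diameter at most $\tau$ and at positive mutual distances, outside which $\|D\psi\|\le\tau$.

*Proof.* Call a subset of $\mathbb R^d$ *granular*, with size $\ell$ and gap $g>0$, if it is a union of sets, called grains, of diameter at most $\ell$ and at mutual distances at least $g$. We use two facts.

- The $g/4$-neighborhood of such a set is granular.
- If $K$ and $K'$ are granular, then $K\cup\lambda K'$ is granular for all small $\lambda>0$.

For the second fact, let the parameters be $(\ell,g)$ and $(\ell',g')$. Attach to each grain of $K$ the grains of $\lambda K'$ at distance less than $\lambda g'$ from it. If $\lambda(\ell'+g')\le g/4$, the enlarged grains have diameter at most $\ell+g/2$ and mutual distances at least $g/2$. Each remaining small grain is at distance at least $\lambda g'$ from all the others.

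*One direction.* Fix $j\in\{1,\dots,d\}$ and $\mu\in(0,1)$. Choose $\sigma>0$ and a smooth $\phi:\mathbb R\to\mathbb R$ such that $\phi(a+1)=\phi(a)+1$, $0\le\phi'\le1+\mu$, and $\phi'=0$ within distance $\sigma$ of the integers. For $y\in\mathbb R^d$ with coordinates $y_i$, define
$$a_0=y_j,\quad u_0=\phi(a_0),\qquad a_i=u_{i-1}+\mu y_i,\quad u_i=\phi(a_i)-\mu y_i\quad(1\le i\le d).$$
Since $\phi(a)-a$ is bounded, so is each $u_i-y_j$. From $\nabla u_i=\phi'(a_i)\nabla u_{i-1}+\mu(\phi'(a_i)-1)e_i$ we obtain
$$\nabla u_d=\Big(\prod_{i=0}^d\phi'(a_i)\Big)e_j+O(\mu),$$
with a constant depending only on $d$.

Let $K'$ be the set on which every $a_i$ is at distance at least $\sigma$ from the integers. Divide it into grains according to the integer parts of $a_0,\dots,a_d$. The $a_i$ are Lipschitz, so the grains are uniformly separated. Within a grain, $y_j$ and every $y_j+\mu y_i$ vary by a uniformly bounded amount. Hence $K'$ is granular.

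Outside $K'$, the product above vanishes. The smooth bounded function $\Gamma=y_j-u_d$ therefore satisfies
$$\nabla\Gamma=t(y)e_j+O(\mu),\qquad0\le t\le1,\qquad t=1\text{ outside }K'.\tag{18}$$

*All directions.* Choose an integer $m\ge2/\tau$. Define $E_0=I$ and $E_l=E_{l-1}-\frac1me_je_j^\top$ for $1\le l\le md$, where $j=j(l)$ cycles through $1,\dots,d$. Then $E_{md}=0$, and the polygonal path through these matrices stays within $\tau/2$ of $\{tI:0\le t\le1\}$.

We construct smooth maps $\Psi_l:\mathbb R^d\to\mathbb R^d$ and granular sets $K^l$ such that:

- $\Psi_l-\mathrm{id}$ is bounded;
- $D\Psi_l$ is everywhere within $l\tau/(2md)$ of the polygonal path;
- outside $K^l$, it is within the same distance of $E_l$.

Start with $\Psi_0=\mathrm{id}$ and $K^0=\emptyset$. Suppose $K^{l-1}$ has gap $g$, and let $\tilde K$ be its $g/4$-neighborhood. Choose a smooth function $\chi_l$ with values in $[0,1]$ and bounded gradient, equal to zero on $K^{l-1}$ and to one outside $\tilde K$. With $\Gamma$ and $K'$ constructed for $j=j(l)$, set
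$$\Psi_l(y)=\Psi_{l-1}(y)-\frac\lambda m\chi_l(y)\Gamma(y/\lambda)e_j,\qquad K^l=\tilde K\cup\lambda K'.$$
By (18), $D\Psi_l-D\Psi_{l-1}$ equals $-\frac1m\chi_l(y)t(y/\lambda)e_je_j^\top$ up to an error of norm at most $O(\mu)+\lambda\sup|\Gamma|\sup\|\nabla\chi_l\|$. Choose first $\mu$ and then $\lambda$ so small that this error is at most $\tau/(2md)$ and $K^l$ is granular.

On $K^{l-1}$ the main term vanishes. Outside $K^{l-1}$ it moves $E_{l-1}$ along the segment towards $E_l$, and outside $K^l$ it moves it all the way. This completes the induction.

*Rescaling.* Put $\Psi=\Psi_{md}$, and let $\Omega$ contain the ball of radius $\varrho$ about the origin. Choose $\nu\in(0,1)$ with $\nu\sup_\Omega\|y\|\le\tau/2$. Then choose $\lambda$ so small that $\lambda\sup\|\Psi-\mathrm{id}\|<\min(\tau/2,\nu\varrho)$ and the grains of $\lambda K^{md}$ have diameter at most $\tau$. Define
$$\psi(y)=(1-\nu)\lambda\Psi(y/\lambda).$$
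This is a convex combination of $y$ and a point of norm less than $\varrho$, so $\psi(\Omega)\subseteq\Omega$. The bounds (11) hold, and $\|D\psi\|\le\tau$ outside $\lambda K^{md}$. Only finitely many grains meet the bounded set $\Omega$, and their intersections with $\Omega$ are the required sets. ∎

## Appendix B. From a State-Dependent to a Constant Matrix

We use the theorem of Nash (1954) and Kuiper (1955) in the following form. If a closed smooth Riemannian $m$-manifold has a smooth embedding in $\mathbb R^{m+1}$ that strictly shortens all nonzero tangent vectors, then it has an isometric $C^1$ embedding in $\mathbb R^{m+1}$.

**Lemma 14.** Let $(\bar f,\bar h)$ be a system of the form (1) with bounded Jacobians and a bounded state set $\mathcal Y\subset\mathbb R^m$. Suppose it satisfies (5) with a margin for $P=G$, where $G$ is smooth and positive definite on $\mathbb R^m$. Then it has a $0$-model of order $m+1$, with bounded Jacobians, that satisfies (5) for the same supply with $P=I$ and a margin.

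*Proof.* Regard $\mathbb R^m$ as the $m$-sphere minus a point. Modify $G$ outside a neighborhood of $\overline{\mathcal Y}$ so that it extends to a smooth metric on the sphere. A sufficiently small round sphere is a strictly short embedding, so an isometric $C^1$ embedding in $\mathbb R^{m+1}$ exists.

Fix $\vartheta\in(0,\frac13)$. Embeddings of a compact manifold are open in the $C^1$ topology. Smoothing therefore gives a smooth embedding $\Phi$ of the sphere with
$$(1-\vartheta)G\preceq D\Phi^\top D\Phi\preceq(1+\vartheta)G\quad\text{on }\mathcal Y.$$

On a thin open tube around the embedded sphere, the nearest-point projection $p$ is smooth. On the sphere itself, $Dp$ is an orthogonal projection, so the tube can be chosen such that $\|Dp\|^2\le1+\vartheta$. Let $\hat{\mathcal X}$ be the part of the tube that projects onto $\Phi(\mathcal Y)$. It is open and connected. With $\pi=\Phi^{-1}\circ p$, define
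$$\hat f(\hat x,w)=\Phi(\bar f(\pi(\hat x),w)),\qquad\hat h(\hat x,w)=\bar h(\pi(\hat x),w),\qquad\iota=\Phi.$$
This system has bounded Jacobians. The signal $\bar x=\pi(\hat x)$ follows the original dynamics, so the outputs agree.

For the variations, we have $(1-\vartheta)G(\bar x)[\delta\bar x]\le(1+\vartheta)\|\delta\hat x\|^2$. Therefore
$$(1-\vartheta)\|\delta\hat x\|^2\ge(1-3\vartheta)G(\bar x)[\delta\bar x],\qquad\|\delta\hat x_+\|^2\le(1+\vartheta)G(\bar x_+)[\delta\bar x_+].$$
Let $\lambda$ be the given margin. Since $G$ is bounded on $\mathcal Y$ and $D\bar f$ is bounded, it follows that
$$\|\delta\hat x_+\|^2-(1-\vartheta)\|\delta\hat x\|^2\le s(\delta w,\delta z)-(\lambda-C\vartheta)\big(\|\delta\bar x\|^2+\|\delta w\|^2\big),$$
where $C$ does not depend on $\vartheta$. For $C\vartheta\le\lambda/2$, this gives (5) with $P=I$ and margin $\min(\vartheta,\lambda/2)$. ∎
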